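# A Short Convergence Proof for the Nonlinear Filter of Stochastic Approximation Type with Randomly Varying Truncations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yonemochi, Hatanaka, Uosaki and Chen gave a convergence theorem for a truncated stochastic approximation filter for scalar nonlinear systems. It assumes asymptotically small perturbations of the dynamics, local boundedness and Lyapunov conditions on the observation functions, and a noise condition along convergent subsequences of the error. This paper gives a short, self-contained proof that the error tends to zero on every sample path satisfying these conditions. A single induction shows both that the truncations stop and that the error vanishes. Two examples show that the conditions do not imply mean square convergence, and that the noise condition has to be read uniformly over its time window.

**Keywords.** Nonlinear filter; Stochastic approximation; Randomly varying truncation; Convergence

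## 1 Introduction

The Kalman filter [7] gives the optimal state estimate of a linear Gaussian system. For nonlinear systems, one inexpensive substitute predicts with the model and corrects by a small multiple of the residual. This filter of stochastic approximation type goes back to Pearson [11] and Wolverton [15], and its convergence was studied in [6], [12]. Uosaki, Chen and Hatanaka [13] and Yonemochi et al. [16] combined it with the randomly varying truncations of Chen and Zhu [3]. The related problem of tracking a moving root is treated in [2], and the general theory in [1].

The convergence proof in [16] has four stages, the first two quoted from [13]. The increments of the error are estimated over short windows. The number of truncations is shown to be finite. An interval-crossing argument shows that a Lyapunov function of the error converges. A further contradiction identifies the limit. Establishing boundedness before convergence is the standard route for such algorithms (see [9, Section IV]). The short proof of Lelong [10], which concerns a fixed regression function and a convergent localized noise series, also follows it.

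This paper proves the sample path theorem of [16] for scalar systems, under its original conditions, with one induction in place of the four stages. The error is compared with a decreasing bound, and an estimate that respects the bound cannot be truncated. No increment estimate, prior boundedness, Taylor expansion or crossing argument is needed, and no result is quoted.

Several ingredients are borrowed. Inequalities of the form $|z_{k+1}|\le\max\{\varepsilon,|z_k|-ba_k\}$ come from Dvoretzky [5] and Derman and Sacks [4]. Removing accumulated noise from the iterate is classical, and Lelong [10] uses it in an induction for boundedness, which is the closest earlier argument known to us. Elementary deterministic proofs with blockwise noise conditions, for untruncated algorithms, are due to Kulkarni and Horn [8] and Wang, Chong and Kulkarni [14]. The point here is that the blocks can be chosen one after another along the trajectory, each ending where the noise condition is available again.

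## 2 Nonlinear Filter of Stochastic Approximation Type

The scalar state $x_n$ and the observation $y_n$ obey

$$x_{n+1}=g_n(x_n)+v_n,\qquad y_n=f_n(x_n)+w_n,\qquad n=1,2,\dots \tag{1}$$

Here $f_n,g_n$ are known, $v_n$ is a deterministic disturbance and $w_n$ is noise. From the current estimate $\hat x_n$ and a gain $a_n>0$, the filter forms the candidate

$$\tilde x_{n+1}=g_n(\hat x_n)+a_n\bigl(y_{n+1}-f_{n+1}(g_n(\hat x_n))\bigr). \tag{2}$$

We keep the labels of [16] for the conditions.

**A0.** The functions $f_n$ and $g_n$ are continuously differentiable.

**A3.** The function $d_n(x,y)=g_n(x)-g_n(y)-(x-y)$ satisfies $|d_n(x,y)|\le\gamma_n|x-y|$ for all $x,y$, where $\gamma_n>0$, $\gamma_n=o(a_n)$ and $\sum\gamma_n<\infty$.

**A5.** $|v_n|=o(a_n)$ and $\sum|v_n|<\infty$.

Let $\hat x_1$ be arbitrary, and define a reference trajectory by $h_0=\hat x_1$, $h_n=g_n(h_{n-1})$. By A3,

$$|x_{n+1}-h_n|\le(1+\gamma_n)|x_n-h_{n-1}|+|v_n|.$$

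Iterating and using A3 and A5, we find a finite $\eta$ such that

$$|x_{n+1}-h_n|\le e^{\sum\gamma_j}\Bigl(|x_1-\hat x_1|+\sum|v_j|\Bigr)<\eta\quad\text{for all } n. \tag{3}$$

## 3 Convergence under Randomly Varying Truncations

Take bounds $0<K_0<K_1<\cdots$ tending to infinity. Starting from $\sigma_1=0$, set

$$(\hat x_{n+1},\sigma_{n+1})=\begin{cases}(\tilde x_{n+1},\ \sigma_n)&\text{if } |\tilde x_{n+1}-h_n|\le K_{\sigma_n},\\ (h_n,\ \sigma_n+1)&\text{otherwise.}\end{cases} \tag{4}$$

In the second case step $n$ is said to be *truncated*. Write

$$\Delta_n=x_n-\hat x_n,\qquad \tilde\Delta_n=x_n-\tilde x_n,\qquad t_n=\sum_{j<n}a_j,$$

$$m(n,t)=\max\{m\ge n-1: t_{m+1}-t_n\le t\},\qquad W(n,t)=\sum_{j=n}^{m(n,t)}a_jw_{j+1}.$$

Empty sums are zero.

**Theorem.** Suppose that A0, A3, A5 and the following conditions hold.

**A1'.** For each $c>0$ there is $\alpha(c)$ such that $|f_n(x)-f_n(y)|<\alpha(c)$ for all $n$ whenever $|x-y|\le c$.

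**A2'.** There is a continuously differentiable $V$, vanishing exactly at $0$, such that for all $0<r_1<r_2<\infty$

$$\inf_n\ \inf_{r_1\le|x-y|\le r_2}\bigl(f_n(x)-f_n(y)\bigr)V'(x-y)>a$$

with a constant $a=a(r_1,r_2)>0$, and such that for some $r>\eta$

$$\sup_{|y|\le\eta}V(y)<\sup_{|x|=r}V(x). \tag{5}$$

**A4'.** $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

Consider any sample path with the following property.

**A6'.** For every convergent subsequence $\{\Delta_{n_i}\}$,

$$\lim_{T\to0}\ \limsup_{i\to\infty}\ \frac1T\max_{0\le t\le T}|W(n_i,t)|=0. \tag{6}$$

On this path only finitely many steps are truncated, and $\Delta_n\to0$. In particular, if A6' holds with probability one, then $\Delta_n\to0$ with probability one. ⋄

**Remark 1.** In [16], A6' is written with the phrase "for $\forall t\in[0,T]$". Formula (6) is the usual uniform meaning of this phrase (compare [9, A5]), and Example 2 shows that the theorem fails if $t$ is instead held fixed as $i\to\infty$. The conclusion in [16] also refers back to a display that includes mean square convergence. The proof there treats only sample paths, and Example 1 shows that the mean square assertion is false under these conditions. ⋄

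Three short lemmas put the conditions into the form needed. The first removes $V$ from the problem.

**Lemma 1.** Under A2', for $0<r_1<r_2$ there is $\beta>0$ such that $f_n(x)-f_n(y)\ge\beta$ for all $n$ whenever $r_1\le x-y\le r_2$.

*Proof.* By A2', the continuous function $V'$ has no zero on either open half-line, so it has constant sign on each. Exchanging $x$ and $y$ in A2' shows that the two signs are opposite. If $V'<0$ on $(0,\infty)$, then $V\le V(0)$ everywhere, contrary to (5). Hence $V'>0$ on $(0,\infty)$, and we may take $\beta=a/\max_{[r_1,r_2]}V'$. ⋄

The second lemma contains all that is used about the truncations.

**Lemma 2.** Under A3 and A5, each sample path has an $R>0$ such that

(i) $|\Delta_n|\le R$ for infinitely many $n$;

(ii) for all large $k$, step $k$ is not truncated if $|\tilde\Delta_{k+1}|\le2R$.

*Proof.* If there are only $\sigma<\infty$ truncations, then (ii) is trivial, and (i) holds with $R=K_\sigma+\eta$ by (3) and (4). Otherwise take $R=\eta$. Each truncation gives $|\Delta_{n+1}|<\eta$, which proves (i). If $|\tilde\Delta_{k+1}|\le2\eta$, then $|\tilde x_{k+1}-h_k|\le3\eta$, which is less than $K_{\sigma_k}$ for large $k$. This proves (ii). ⋄

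The third lemma supplies blocks on which the noise is small.

**Lemma 3.** Assume A4' and A6', and let $R,\varepsilon,b>0$. For every sufficiently large $n$ with $|\Delta_n|\le R$ there is $m>n$ such that

$$\Bigl|\sum_{j=n}^{k-1}a_jw_{j+1}\Bigr|\le\min\{\varepsilon,\ b(t_m-t_n)\}\quad\text{for } n\le k\le m. \tag{7}$$

*Proof.* If infinitely many such $n$ admit no $m$, choose among them a subsequence along which $\Delta_{n_i}$ converges. By (6) there is $T\in(0,\varepsilon/b]$ such that $\max_{t\le T}|W(n_i,t)|\le bT/2$ for large $i$. Put $m=m(n_i,T)+1$. For $n=n_i$, the sums in (7) are the numbers $W(n_i,t_k-t_{n_i})$, with $t_k-t_{n_i}\le T$. Since $a_n\to0$, we also have $t_m-t_{n_i}\ge T/2$ for large $i$. Thus (7) holds at $n_i$, a contradiction. ⋄

**Proof of Theorem.** Take $R$ from Lemma 2 and fix $0<\varepsilon\le R/4$. Let $3b$ be the constant of Lemma 1 for $r_1=\varepsilon/2$, $r_2=3R$.

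*One step.* Put $\rho_k=d_k(x_k,\hat x_k)+v_k$, so that $x_{k+1}-g_k(\hat x_k)=\Delta_k+\rho_k$. By (1) and (2),

$$\tilde\Delta_{k+1}=\Delta_k-a_kp_k-a_kw_{k+1},\qquad p_k=f_{k+1}(x_{k+1})-f_{k+1}(g_k(\hat x_k))-\rho_k/a_k. \tag{8}$$

Suppose that $k$ is large and $|\Delta_k|\le2R$. Then $|\rho_k|\le2R\gamma_k+|v_k|\le\min\{\varepsilon/2,\,ba_k\}$ and $a_k\alpha(3R)\le\varepsilon/2$. The two arguments of $f_{k+1}$ in (8) differ by $\Delta_k+\rho_k$, which has modulus at most $3R$. If $|\Delta_k|\ge\varepsilon$, this difference has the sign of $\Delta_k$ and modulus at least $\varepsilon/2$. So A1' and Lemma 1 give

$$a_k|p_k|\le\varepsilon,\qquad\text{and}\qquad p_k\operatorname{sgn}\Delta_k\ge2b\ \text{ if } |\Delta_k|\ge\varepsilon. \tag{9}$$

Choose $N$ so that this implication, Lemma 2(ii) and Lemma 3 all apply from time $N$ on.

*One block.* Let $n\ge N$ satisfy $|\Delta_n|\le R$, and take $m$ from Lemma 3. For $n\le k\le m$ put $S_k=\sum_{j=n}^{k-1}a_jw_{j+1}$ and $z_k=\Delta_k+S_k$. We show by induction that

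$$|z_k|\le B_k:=\max\{3\varepsilon,\ |\Delta_n|-2b(t_k-t_n)\}. \tag{10}$$

Note that $B_k\le R$ and $|S_k|\le\varepsilon$. Inequality (10) is clear for $k=n$. If it holds for some $k<m$, then $|\Delta_k|\le2R$, so (9) applies. By (8),

$$z':=\tilde\Delta_{k+1}+S_{k+1}=z_k-a_kp_k.$$

- If $|z_k|\le2\varepsilon$, then $|z'|\le3\varepsilon$.
- If $|z_k|>2\varepsilon$, then $\Delta_k$ has the sign of $z_k$ and $|\Delta_k|>\varepsilon$. Hence $a_kp_k$ has that sign too, with modulus between $2ba_k$ and $\varepsilon$. So $|z'|\le|z_k|-2ba_k$.

In both cases $|z'|\le B_{k+1}$. Therefore $|\tilde\Delta_{k+1}|\le2R$, step $k$ is not truncated, and $z_{k+1}=z'$. This completes the induction.

Combining (10) with (7), we obtain

$$\max_{n\le k\le m}|\Delta_k|\le\max\{3\varepsilon,|\Delta_n|\}+\varepsilon,\qquad |\Delta_m|\le\max\{4\varepsilon,\ |\Delta_n|-b(t_m-t_n)\}. \tag{11}$$

*All blocks.* By (11), $|\Delta_m|\le R$, so a new block can start at $m$. Lemma 2(i) provides a first starting point $n_0\ge N$. We thus obtain consecutive blocks with endpoints $n_0<n_1<\cdots$. They contain no truncation, and

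$$|\Delta_{n_l}|\le\max\{4\varepsilon,\ R-b(t_{n_l}-t_{n_0})\}.$$

Since $t_{n_l}\to\infty$, we have $|\Delta_{n_l}|\le4\varepsilon$ for large $l$. The first inequality of (11) then gives $|\Delta_k|\le5\varepsilon$ for large $k$. As $\varepsilon$ can be arbitrarily small, $\Delta_k\to0$. ⋄

**Remark 2.** Condition A0 was not used. Conditions A1' and A2' entered only through (9), where one argument of $f_{k+1}$ is the true state. They can therefore be replaced by the requirement that $F_n(u)=f_n(x_n)-f_n(x_n-u)$ satisfy

$$\sup_n\sup_{|u|\le r_2}|F_n(u)|<\infty,\qquad \inf_n\inf_{r_1\le|u|\le r_2}F_n(u)\operatorname{sgn}u>0$$

for all $0<r_1<r_2$. When $\{x_n\}$ is bounded, this admits the function $f_n(x)=x^3/100$ from the simulations of [16], which does not satisfy A1'. ⋄

## 4 Examples

The following examples justify Remark 1. In both,

$$f_n(x)=g_n(x)=x,\quad v_n=0,\quad x_1=\hat x_1=0,\quad a_n=1/n,\quad K_j=8^j.$$

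Conditions A0, A1', A2', A3, A4' and A5 hold, with $V(x)=x^2$ and $\gamma_n=2^{-n}$. We have $x_n=h_n=0$ and, writing $\xi_n=a_nw_{n+1}$,

$$\tilde x_{n+1}=(1-1/n)\hat x_n+\xi_n.$$

**Example 1** (failure of mean square convergence)

Let $J$ be random with $\Pr\{J=j\}=2^{-j}$ for $j\ge1$. Put $\xi_n=2K_{n-1}$ for $n<J$, $\xi_J=K_{J-1}$, and $\xi_n=0$ for $n>J$. The noise eventually vanishes on every path, so A6' holds. Steps $1,\dots,J-1$ are truncated, and step $J$ gives $\hat x_{J+1}=K_{J-1}$. Hence

$$E[\Delta_{n+1}^2]\ge2^{-n}64^{\,n-1}\to\infty.$$

**Example 2** (failure without uniformity in A6')

For $i\ge0$ let $n_i=4^i$, and put

$$\xi_{n_i}=K_i,\qquad \xi_{n_i+1}=-K_i,\qquad \xi_{n_{i+1}-1}=3K_i,$$

with all other $\xi_n$ zero. Suppose that $\hat x_{n_i}=0$ and $\sigma_{n_i}=i$, as is true for $i=0$. Then $\hat x_{n_i+1}=K_i$, and $\hat x_{k+1}=-K_i/k$ for $n_i<k\le n_{i+1}-2$. Step $n_{i+1}-1$ is truncated, so the same pattern starts again at $n_{i+1}$.

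It follows that $|\Delta_k|\ge2^{i-2}$ for $n_i<k<n_{i+1}$. The error is unbounded, and every convergent subsequence eventually uses only the indices $n_i$. However, for fixed $t\in(0,1]$ and large $i$ we have $n_i+1\le m(n_i,t)\le n_{i+1}-2$, because $a_n\to0$ and $t_{n_{i+1}}-t_{n_i}>\log4>1$. Thus $W(n_i,t)=0$ for large $i$, and this also holds at $t=0$. So A6' with $t$ held fixed is satisfied, although the filter diverges.

## 5 Conclusion

For the scalar filter (2), (4), under the conditions of [16], the finiteness of the truncations and the sample path convergence of the error both follow from the single inequality (10). The Lyapunov function serves only to fix the direction of the correction, and the noise condition serves only to select the next block. The examples show that mean square convergence needs further assumptions and that the uniformity in the noise condition cannot be dropped.

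## References

[1] Chen, H-F., *Stochastic Approximation and Its Applications*, Kluwer, Dordrecht (2002).

[2] Chen, H-F. and K. Uosaki, Convergence analysis of dynamic stochastic approximation, *Systems & Control Letters*, **35**, 309–315 (1998).

[3] Chen, H-F. and Y-M. Zhu, Stochastic approximation procedures with randomly varying truncations, *Scientia Sinica (Series A)*, **29**, 914–926 (1986).

[4] Derman, C. and J. Sacks, On Dvoretzky's stochastic approximation theorem, *Ann. Math. Statist.*, **30**, 601–606 (1959).

[5] Dvoretzky, A., On stochastic approximation, *Proc. 3rd Berkeley Symp. Math. Statist. Probab.*, **1**, 39–55 (1956).

[6] Fujita, S. and T. Fukao, Convergence conditions of dynamic stochastic approximation method for nonlinear stochastic discrete-time system, *IEEE Trans. Auto. Contr.*, **AC-17**, 715–717 (1972).

[7] Kalman, R. E., A new approach to linear filtering and prediction problems, *Trans. ASME, J. Basic Engineering*, **82**, 35–45 (1960).

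[8] Kulkarni, S. R. and C. S. Horn, An alternative proof for convergence of stochastic approximation algorithms, *IEEE Trans. Auto. Contr.*, **41**, 419–424 (1996).

[9] Lei, J. and H-F. Chen, Distributed stochastic approximation algorithm with expanding truncations, arXiv:1410.7180.

[10] Lelong, J., Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions, *Statist. Probab. Letters*, **78**, 2632–2636 (2008); arXiv:0706.0841.

[11] Pearson, J. B., A note on nonlinear filtering, *IEEE Trans. Auto. Contr.*, **AC-13**, 103–105 (1968).

[12] Uosaki, K., State estimation scheme for nonlinear dynamical systems based on the stochastic approximation, *Information Sciences*, **9**, 133–149 (1975).

[13] Uosaki, K., H-F. Chen and T. Hatanaka, Nonlinear filter of stochastic approximation type with randomly varying truncations, *Proc. 3rd Asian Contr. Conf.*, 1923–1927 (2000). Cited here as reported in [16].

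[14] Wang, I-J., E. K. P. Chong and S. R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, *Adv. Appl. Probab.*, **28**, 784–801 (1996).

[15] Wolverton, C. T., A note on the application of Dvoretzky's theorem to nonlinear filtering, *IEEE Trans. Auto. Contr.*, **AC-14**, 117–119 (1969).

[16] Yonemochi, A., T. Hatanaka, K. Uosaki and H-F. Chen, Nonlinear filter of stochastic approximation type with randomly varying truncations and its acceleration.
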